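# The worst-case complexity of a preconditioned third-order implicit-explicit algorithm with extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how much extrapolation can accelerate the preconditioned third-order implicit-explicit algorithm of Wu and Sun for the sum of a convex function and an $L$-smooth function. Let $\Gamma$ be the reciprocal time step and $K$ the size of the proximal weight defining the preconditioner, both in units of $L$. Let $\Delta$ be the initial energy gap. Without extrapolation, finding a subgradient of norm $\epsilon$ takes $\Theta((\Gamma+K)L\Delta/\epsilon^2)$ iterations. The best extrapolation replaces $\Gamma+K$ by $\Gamma+K\Gamma^{-1/2}$. The factor is $\Gamma+K\Gamma^{-1}$ if the convex part is quadratic, and $\Gamma+K^{2/3}\Gamma^{-1/3}$ if stationarity is measured by the Moreau envelope. Constant extrapolation parameters attain these rates. Each lower bound holds on one problem for all parameter sequences in $[0,1]$ at once, and hence for every restart rule. For large $K$, the best time step therefore lies far below the largest admissible one.

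**MSC codes.** 65K10, 65F08, 90C26, 90C60

## 1 Introduction

Consider the problem
$$\min_{x\in X}E(x)=H(x)+F(x)\tag{1.1}$$
on a finite-dimensional Hilbert space. Here $H$ is proper, closed and convex, $f=\nabla F$ is $L$-Lipschitz, and $E$ is bounded below. Wu and Sun [1] discretize the gradient flow of $E$ by the third-order implicit-explicit formula of [2] and add a proximal term centred at an extrapolated point. Their algorithm, 3BapDCA$_{\rm e}$, starts from $x^{-2}=x^{-1}=x^0\in\operatorname{dom}H$, sets $y^n=x^n+\beta_n(x^n-x^{n-1})$, and solves
$$\begin{aligned}0\in{}&\frac{12}{11\delta t}\Big[\frac{11}{6}x^{n+1}-3x^n+\frac32x^{n-1}-\frac13x^{n-2}\Big]+M(x^{n+1}-y^n)\\&+\partial H(x^{n+1})+3f(x^n)-3f(x^{n-1})+f(x^{n-2}).\end{aligned}\tag{1.2}$$
The symmetric weight $M\succeq0$ encodes the preconditioner. If $H$ is quadratic with Hessian $A$, then (1.2) is one sweep from $y^n$, with preconditioner $T+M$, for a linear system with matrix $T=\frac2{\delta t}I+A$.

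Convergence is proved in [1] under the Kurdyka–Łojasiewicz property when $\delta t<8/(77L)$ and $\sup_n\beta_n<1$. In the least squares experiments of [1], extrapolation reduces the iteration count more than threefold. The scheme has an unusual structure: its inertia acts only through $M$, which may be singular, while its time derivative damps all directions equally. We ask how much extrapolation can gain in such a scheme, and how the gain depends on the time step.

The descent estimates for extrapolated difference-of-convex algorithms in [1, 3, 4] give no better stationarity bound with extrapolation than without it. Worst-case rates are known for the classical and boosted algorithms [5, 6], which have no inertial term. For composite problems whose smooth part has curvature between $-L$ and $KL$, accelerated proximal point methods achieve the factor $\sqrt K$ up to logarithms [7, 8], and this factor is optimal [9]. See [10] for a recent restart-free method. These results concern other algorithms. We know of no earlier proof of acceleration for (1.2), and of no lower bound for it.

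To describe our results, put
$$\Gamma=\frac{12}{11L\,\delta t},\qquad \Delta=E(x^0)-\inf E,$$
and let $K\ge1$ satisfy $\|M\|\le KL$. We assume throughout that $\Gamma\ge21/2$, that is, $\delta t\le8/(77L)$. We use two measures of stationarity:
$$\mathcal S_1(x)=\operatorname{dist}(0,\partial E(x)),\qquad \mathcal S_2(x)=2L\|x-P(x)\|,$$
where $\partial E=\partial H+f$ and $P(x)=\arg\min_z\{E(z)+L\|z-x\|^2\}$. The second is the norm of the gradient of the Moreau envelope [11].

We prove that, for $N\ge K+\Gamma$ and the best extrapolation, the worst-case value of $\min_{1\le n\le N}\mathcal S_i(x^n)^2$ has exact order $\Lambda L\Delta/N$, with $\Lambda$ as follows.

| Case | $H$ | Measure | $\Lambda$ | Attained by $1-\beta_n\equiv$ | Order of best $\Gamma$ and $\Lambda$ |
|---|---|---|---|---|---|
| I | convex | $\mathcal S_1$ | $\Gamma+K\Gamma^{-1/2}$ | $\Gamma^{-1/2}$ | $K^{2/3}$ |
| II | quadratic | $\mathcal S_1$ | $\Gamma+K\Gamma^{-1}$ | $\Gamma^{-1}$ | $K^{1/2}$ |
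| III | convex or quadratic | $\mathcal S_2$ | $\Gamma+K^{2/3}\Gamma^{-1/3}$ | $(K\Gamma)^{-1/3}$ | $K^{1/2}$ |

Without extrapolation, $\Lambda=\Gamma+K$ in all three cases. So extrapolation does accelerate the algorithm. However, when $\delta t$ is of order $1/L$, no extrapolation or restart rule improves the worst-case order of $\mathcal S_1$. For general convex $H$, no choice of time step and extrapolation improves on $K^{2/3}$ for this measure. We also show that replacing the Richardson preconditioner by the more accurate damped Jacobi preconditioner can slow the algorithm by a power of $K$.

Section 2 proves the upper bounds, Section 3 constructs the matching examples, and Section 4 concludes.

## 2 Complexity analysis of the algorithm

### 2.1 Preliminary

Dividing $E$ and $M$ by $L$, with $\Gamma$ fixed, does not change the iterates. We therefore take $L=1$ in the lemmas, propositions and proofs. The letters $c,C$ denote positive absolute constants. For $g\in\partial E(x)$ and $z\in X$ we have
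$$E(z)\ge E(x)+\langle g,z-x\rangle-\tfrac12\|z-x\|^2.\tag{2.1}$$

Set $x^n=x^0$ for $n\le0$, and write
$$E_n=E(x^n),\quad f^n=f(x^n),\quad v^n=x^n-x^{n-1},\quad e^n=v^n-v^{n-1},$$
$$\mathcal Dv^n=\tfrac{11}6v^n-\tfrac76v^{n-1}+\tfrac13v^{n-2}.$$
In this section $\beta_n\equiv\beta=1-\eta$ with $0<\eta\le1$. For $n\ge1$, (1.2) gives $w^n\in\partial H(x^n)$ such that
$$\Gamma\mathcal Dv^n+M(v^n-\beta v^{n-1})+w^n+3f^{n-1}-3f^{n-2}+f^{n-3}=0.\tag{2.2}$$
For a sequence $z$ we put $|z|^2=\sum_{n\ge1}\|z^n\|^2$ and $|z|_M^2=\sum_{n\ge1}\|z^n\|_M^2$, where $\|x\|_M^2=\langle Mx,x\rangle$.

We need two positivity properties of $\mathcal D$. The constant in the first appears in [12]. The second says that $\beta$ is a Nevanlinna–Odeh multiplier [13] for the third-order backward differentiation formula.

**Lemma 1.** *Let $(z^n)_{n\in\mathbb Z}$ be square summable. Then*

(i) $\sum_n\langle\mathcal Dz^n,z^n\rangle\ge\frac{95}{96}\sum_n\|z^n\|^2$;

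(ii) $\sum_n\big\langle\mathcal Dz^n,\ z^n-\eta\sum_{j\ge1}\beta^{j-1}z^{n+j}\big\rangle\ge0$ *if $\eta\le\frac12$.*

*Proof.* Let $\alpha(\zeta)=\frac{11}6-\frac76\zeta+\frac13\zeta^2$. For $|\zeta|=1$ and $t=\operatorname{Re}\zeta$,
$$\operatorname{Re}\alpha=\tfrac{95}{96}+\tfrac23\big(t-\tfrac78\big)^2,\qquad \operatorname{Re}[(1-\zeta)\alpha]=\tfrac13(1-t)^2(1-4t)\ge-\tfrac3{16}(1-t).$$
Parseval's identity gives (i). The form in (ii) has symbol $\operatorname{Re}[(1-\zeta)\alpha/(1-\beta\zeta)]$. Multiplied by $|1-\beta\zeta|^2$, this symbol equals
$$\eta\operatorname{Re}[(1-\zeta)\alpha]+2\beta(1-t)\operatorname{Re}\alpha\ge(1-t)\big(\tfrac{95}{48}\beta-\tfrac3{16}\eta\big)\ge0.\qquad\square$$

The next lemma refines the descent estimate of [1].

**Lemma 2.** *Let $A\succeq0$ be such that $H-\frac12\|\cdot\|_A^2$ is convex; $A=0$ is always allowed. Then $E_n\le E_0$ for all $n$, and*
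$$\tfrac\Gamma2|v|^2+\tfrac12|v|_A^2+\eta|v|_M^2+\tfrac\beta2|e|_M^2\le\Delta.\tag{2.3}$$

*Proof.* Take the inner product of (2.2) with $v^n$. We have
$$\langle w^n+f^{n-1},v^n\rangle\ge E_n-E_{n-1}+\tfrac12\|v^n\|_A^2-\tfrac12\|v^n\|^2,$$
$$\langle M(v^n-\beta v^{n-1}),v^n\rangle=\eta\|v^n\|_M^2+\tfrac\beta2\big(\|v^n\|_M^2-\|v^{n-1}\|_M^2+\|e^n\|_M^2\big).$$
The remaining term $2(f^{n-1}-f^{n-2})-(f^{n-2}-f^{n-3})$ has norm at most $2\|v^{n-1}\|+\|v^{n-2}\|$. Sum over $1\le n\le N$ and apply Lemma 1(i) to the truncated sequence. This gives
$$E_N+\sum_{n=1}^N\Big[\big(\tfrac{95}{96}\Gamma-\tfrac72\big)\|v^n\|^2+\tfrac12\|v^n\|_A^2+\eta\|v^n\|_M^2+\tfrac\beta2\|e^n\|_M^2\Big]\le E_0.$$
Since $\frac{95}{96}\Gamma-\frac72\ge\frac\Gamma2$, both claims follow. $\square$

Let $g^n=w^n+f^n\in\partial E(x^n)$ and $\tau^n=f^n-3f^{n-1}+3f^{n-2}-f^{n-3}$. Then (2.2) reads
$$-g^n=r^n+\eta Mv^n+\beta Me^n,\qquad r^n=\Gamma\mathcal Dv^n-\tau^n.\tag{2.4}$$
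We have $|\tau|\le4|v|$, and so $|r|\le(\frac{10}3\Gamma+4)|v|\le4\Gamma|v|$. By (2.3),
$$|v|^2\le2\Delta/\Gamma,\qquad |r|^2\le32\Gamma\Delta,\qquad |Mv|^2\le K\Delta/\eta.\tag{2.5}$$
In particular $|g|<\infty$, and $|g|^2\le C(\Gamma+K)\Delta$ if $\beta=0$. For $n\ge1$, (2.1) bounds the absolute value of $E_{n+1}-E_n$ by $(\|g^n\|+\|g^{n+1}\|)\|v^{n+1}\|+\frac12\|v^{n+1}\|^2$. This is summable, so $E_n$ converges.

### 2.2 Bounds for the subgradient

The obstacle to acceleration is the term $Me^n$ in (2.4), for which (2.3) gives only the factor $K$. We improve on this by estimating
$$Z_N=\sum_{n=2}^N(n-1)\|e^n\|_M^2.$$
For general $H$ we test the scheme with a geometric average of future increments. This is a noncausal multiplier of Zames–Falb type [14]. Comparisons with later iterates are also used to make gradients small in convex optimization [15]. The key choice here is to give the average the ratio $\beta$.

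**Proposition 1.** *If $\eta\le\frac12$, then $Z_N\le C\eta^{-1}(1+N/\Gamma)\Delta$.*

*Proof.* Define
$$q^n=v^n-\eta\sum_{j\ge1}\beta^{j-1}v^{n+j}=(x^n-x^{n-1})+\eta^2\sum_{j\ge1}\beta^{j-1}(x^n-x^{n+j}).$$
Then $|q|\le2|v|$, $|q|_M\le2|v|_M$, and
$$q^n-\beta q^{n+1}=-e^{n+1}.\tag{2.6}$$
Put $\bar E_n=\eta\sum_{j\ge0}\beta^jE_{n+j}$ and $\Pi_n=E_{n-1}-\bar E_n$, so that $\Pi_n\to0$. Apply (2.1) at $x^n$ with $z=x^{n-1}$ and with $z=x^{n+j}$. Since $\eta(E_n-\bar E_{n+1})=\bar E_n-\bar E_{n+1}$, we obtain
$$\langle g^n,q^n\rangle\ge\Pi_{n+1}-\Pi_n-R_n,\qquad R_n=\tfrac12\|v^n\|^2+\tfrac{\eta^2}2\sum_{j\ge1}\beta^{j-1}\|x^{n+j}-x^n\|^2.$$
Here $\sum_nR_n\le\frac12\big(1+\eta^2\sum_jj^2\beta^{j-1}\big)|v|^2=|v|^2/\eta$. Hence, for each $l\ge1$,
$$\sum_{n\ge l}\langle-g^n,q^n\rangle\le\Pi_l+|v|^2/\eta.\tag{2.7}$$

We bound the left side from below, using $-g^n=M(v^n-\beta v^{n-1})+\Gamma\mathcal Dv^n-\tau^n$. Summation by parts and (2.6) give
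$$\sum_{n\ge l}\langle M(v^n-\beta v^{n-1}),q^n\rangle=\tfrac12\|v^l\|_M^2+\tfrac12\sum_{n>l}\|e^n\|_M^2-\beta\langle Mv^{l-1},q^l\rangle.$$
Next apply Lemma 1(ii) to the sequence equal to $v^n$ for $n\ge l$ and to zero otherwise. It gives $\sum_{n\ge l}\langle\mathcal Dv^n,q^n\rangle\ge-B_l$, where
$$B_l=\big(\tfrac76\|v^{l-1}\|+\tfrac13\|v^{l-2}\|\big)\|q^l\|+\tfrac13\|v^{l-1}\|\,\|q^{l+1}\|.$$
The contribution of $\tau$ is at most $8|v|^2$ in absolute value. Thus (2.7) implies
$$\tfrac12\sum_{n>l}\|e^n\|_M^2\le\Pi_l+(8+\eta^{-1})|v|^2+\|v^{l-1}\|_M\|q^l\|_M+\Gamma B_l.$$

Now sum over $1\le l\le N$. Because all $E_n$ lie in $[\inf E,E_0]$,
$$\sum_{l=1}^N\Pi_l=\eta\sum_{j\ge0}\beta^j\sum_{i=0}^j(E_i-E_{N+i})\le\Delta/\eta.$$
Therefore
$$\tfrac12Z_N\le\Delta/\eta+N(8+\eta^{-1})|v|^2+2|v|_M^2+\tfrac{11}3\Gamma|v|^2,$$
and (2.3) completes the proof. $\square$

For quadratic $H$ we can take differences of the scheme and gain another factor $\Gamma$.

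**Proposition 2.** *If $H$ is quadratic, then $Z_N\le C\eta^{-1}(1+N/\Gamma^2)\Delta$.*

*Proof.* Let $A$ be the Hessian of $H$. Subtracting consecutive instances of (2.2) gives, for $n\ge2$,
$$\Gamma\mathcal De^n+M(e^n-\beta e^{n-1})+Av^n=\vartheta^n,\qquad \sum_{n\ge2}\|\vartheta^n\|^2\le49|v|^2.$$
Take the inner product with $e^n$ and use
$$\langle\mathcal De^n,e^n\rangle\ge\tfrac{13}{12}\|e^n\|^2-\tfrac7{12}\|e^{n-1}\|^2-\tfrac16\|e^{n-2}\|^2,$$
$$\langle Av^n,e^n\rangle\ge\tfrac12\|v^n\|_A^2-\tfrac12\|v^{n-1}\|_A^2,\qquad \langle\vartheta^n,e^n\rangle\le\tfrac\Gamma3\|e^n\|^2+\tfrac3{4\Gamma}\|\vartheta^n\|^2.$$
Treat the $M$-term as in Lemma 2. Summing over $n>l\ge1$ yields
$$\eta\sum_{n>l}\|e^n\|_M^2\le\tfrac{37}\Gamma|v|^2+\Gamma\big(\tfrac34\|e^l\|^2+\tfrac16\|e^{l-1}\|^2\big)+\tfrac\beta2\|e^l\|_M^2+\tfrac12\|v^l\|_A^2.$$
Sum over $1\le l\le N$. By $|e|\le2|v|$ and (2.3), we get $\eta Z_N\le(74N/\Gamma^2+9)\Delta$. $\square$

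**Theorem 1.** *Let $\beta_n\equiv1-\eta$ with $0<\eta\le\frac12$, and let $N\ge2$. Then*
$$\min_{1\le n\le N}\mathcal S_1(x^n)^2\le C\Big(\Gamma+K\eta+\frac K{\eta\Gamma^k}+\frac K{\eta N}\Big)\frac{L\Delta}N,$$
*with $k=1$ for every convex $H$ and $k=2$ for quadratic $H$. For $N\ge K+\Gamma$, the choice $\eta=\Gamma^{-k/2}$ gives the upper bounds in cases I and II.*

*Proof.* By (2.4) and (2.5),
$$\frac{N(N-1)}2\min_{1\le n\le N}\|g^n\|^2\le\sum_{n=2}^N(n-1)\|g^n\|^2\le3N(32\Gamma+K\eta)\Delta+3KZ_N.$$
Apply Propositions 1 and 2. For $\eta=\Gamma^{-k/2}$ and $N\ge K+\Gamma$, the term $K/(\eta N)$ is at most $1/\eta\le\Gamma$. $\square$

### 2.3 Bounds for the Moreau envelope

Here we test the scheme with the gradient of the Moreau envelope. This adapts the perturbed-energy argument for damped second-order systems [16]. Moreau envelopes were used to analyse momentum methods in [17].

**Theorem 2.** *Let $\beta_n\equiv1-\eta$ with $0<\eta\le1$. Then*
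$$\sum_{n\ge1}\mathcal S_2(x^n)^2\le C\Big(\Gamma+K\eta+\sqrt{\frac K{\eta\Gamma}}\Big)L\Delta.$$
*The choice $\eta=(K\Gamma)^{-1/3}$ gives the upper bound in case III.*

*Proof.* Let $d(x)=x-P(x)$, so that $2d(x)\in\partial E(P(x))$. By (2.1),
$$2\langle d(x)-d(x'),P(x)-P(x')\rangle+\|P(x)-P(x')\|^2\ge0.$$
This is equivalent to $\|d(x)-d(x')\|\le\|x-x'\|$. Similarly, $d^n=d(x^n)$ satisfies $\langle g^n-2d^n,d^n\rangle\ge-\|d^n\|^2$. Thus $\|d^n\|^2\le\langle g^n,d^n\rangle$, and $|d|<\infty$.

Since $v^0=0$, summation by parts gives
$$-\sum_{n\ge1}\langle Me^n,d^n\rangle=\sum_{n\ge1}\langle Mv^n,d^{n+1}-d^n\rangle\le|Mv|\,|v|.$$
With (2.4), we get $|d|^2\le(|r|+\eta|Mv|)|d|+|Mv|\,|v|$. Hence
$$|d|^2\le(|r|+\eta|Mv|)^2+2|Mv|\,|v|,\tag{2.8}$$
and the claim follows from (2.5). $\square$

## 3 Worst-case examples

From now on $(\beta_n)$ is an arbitrary sequence in $[0,1]$. None of the problems constructed below depends on it.

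### 3.1 A clock driving heavy coordinates

Our examples have one coordinate $s$ in the kernel of $M$. It has no inertia, so it advances at nearly constant speed whatever the $\beta_n$ are. As it advances, it switches on forces on fresh coordinates of weight $m$. Activating coordinates in succession is familiar from oracle lower bounds [18]; here the time step sets the pace.

Fix integers $N,J\ge1$ and positive numbers $m,W$ such that
$$\Gamma\le W\le\sqrt{\Gamma N},\qquad\text{and either }W=\Gamma\text{ or }m\ge6W^3/\Gamma.\tag{3.1}$$
Put $\phi=10^{-4}W/\sqrt J$ and $Y=2000\phi$. We use three $C^1$ functions on $\mathbb R$.

- The bump $\chi$ equals $t^2$ on $[0,2]$, $8-(t-4)^2$ on $[2,6]$, $(8-t)^2$ on $[6,8]$, and zero elsewhere. Thus $0\le\chi\le8$, $|\chi'|\le4$ and $|\chi''|\le2$.
- The odd function $\psi$ has derivative $1$ on $[0,Y]$. Its derivative decreases linearly to zero on $[Y,3Y]$ and vanishes afterwards. Thus $|\psi|\le2Y$ and $|\psi''|\le1/(2Y)$.
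- The function $\sigma\ge0$ has $\sigma'=-\Gamma$ on $(-\infty,2N]$ and $\sigma''=\frac12$ on $[2N,2N+2\Gamma]$, and vanishes afterwards.

Let $x=(s,u)$ with $u=(u_{j,i})$, $0\le j\le N$, $1\le i\le J$. Set $t_j(s)=s/W+1-j$ and
$$F(s,u)=\sigma(s)-\phi\sum_{j=0}^N\chi(t_j(s))\sum_{i=1}^J\psi(u_{j,i}),\qquad M=\operatorname{diag}(0,mI),\qquad x^0=0.\tag{3.2}$$
The function $H$ is either zero or the indicator function of $\{u_{j,i}\le i\omega\text{ for all }j,i\}$, for some $\omega>0$. We call these constraints walls.

At most eight of the $t_j(s)$ lie in $(0,8)$. So the second term of $F$ has, almost everywhere, Hessian blocks $ss$, $su$ and $uu$ of norm at most
$$32J\phi Y/W^2=6.4\cdot10^{-4},\qquad 4\phi\sqrt{8J}/W<1.2\cdot10^{-3},\qquad 4\phi/Y=2\cdot10^{-3}.$$
Hence $\nabla F$ is $0.51$-Lipschitz. The same term is bounded by $128J\phi Y\le W^2$, and therefore
$$\Delta\le2N\Gamma+\Gamma^2+W^2\le4\Gamma N.\tag{3.3}$$

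**Lemma 3.** *For $1\le n\le N$ we have $\frac12\le s^n-s^{n-1}\le\frac32$. For $0\le n\le N$ we have $|u^n_{j,i}|\le Y\Gamma/W$ whenever $t_j(s^n)<8$.*

*Proof.* Suppose that the bounds on the clock hold up to index $n$. We first derive the bound on $u$ up to that index, and then the next bound on the clock.

Fix a coordinate $u_{j,i}$ with increments $\nu^l$. Put
$$a^l=-\partial_{u_{j,i}}F(x^l)\in[0,8\phi],\qquad p^l=3a^l-3a^{l-1}+a^{l-2},$$
so that $|p^l|\le32\phi$. Without a wall, (1.2) reads
$$\big(m+\tfrac{11}6\Gamma\big)\nu^{l+1}=\big(m\beta_l+\tfrac76\Gamma\big)\nu^l-\tfrac13\Gamma\nu^{l-1}+p^l.\tag{3.4}$$
A wall replaces $\nu^{l+1}$ by its minimum with a nonnegative number, which does not increase its modulus. Hence $|\nu^{l+1}|\le96\phi/\Gamma$ by induction. Also, the running maximum of $|\nu^l|$ grows by at most $32\phi/m$ per step.

The coordinate is at rest until $t_j(s^l)>0$, and at most $17W$ indices $0\le l\le n$ have $t_j(s^l)\in(0,8)$. So, as long as $t_j<8$, (3.1) gives
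$$|u_{j,i}|\le17W\cdot32\phi\min\Big\{\frac3\Gamma,\frac{17W}m\Big\}\le17W\cdot\frac{96\phi\Gamma}{W^2}\le\frac{Y\Gamma}W.$$

Since $s^l\le2N$, it follows that $|\partial_sF(x^l)+\Gamma|\le32J\phi Y\Gamma/W^2\le\Gamma/84$ for $l\le n$. The clock increments $\lambda^l=s^l-s^{l-1}$ therefore satisfy
$$\lambda^{n+1}=\tfrac7{11}\lambda^n-\tfrac2{11}\lambda^{n-1}+\tfrac6{11}(1+\theta_n),\qquad|\theta_n|\le\tfrac1{12}.$$
This gives $\lambda^1\in[\frac12,\frac{13}{22}]$ and $\lambda^2\in[\frac12,1]$. For $n\ge2$ it gives $|\lambda^{n+1}-1|\le\frac9{22}+\frac1{22}<\frac12$. $\square$

Fix $0\le n<N$ and let $j=\lfloor s^n/W\rfloor$, so that $1\le t_j(s^n)<2$. By Lemma 3, all coordinates of block $j$ feel the same force $a^l=\phi\chi(t_j(s^l))$ for $l\le n$. Let $\bar u^l$, $l\le n+1$, be the motion from rest at $0$ under this force without a wall. Its increments $\nu^l$ solve (3.4). The next lemma shows that a slow motion leaves a fixed part of the force to be balanced by the proximal term.

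**Lemma 4.** *The motion $\bar u$ is nondecreasing, and*
$$\bar u^{n+1}\le\frac{45W\phi}\Gamma,\qquad \nu^{n+1}\le\frac{30W\phi}m,\qquad m(\nu^{n+1}-\beta_n\nu^n)\ge\frac\phi8-2\Gamma\nu^{n+1}.\tag{3.5}$$

*Proof.* Put $b^l=a^l-a^{l-1}\ge0$. Then $0\le p^l=3b^l+a^{l-2}\le a^l+2b^l$. The function $\chi$ is convex and nondecreasing on $(-\infty,2]$, and the clock increments differ by a factor of at most three. Hence $b^l\le3b^k$ for $l\le k\le n$. If $l\le k-2$, we also have $b^l\le a^l\le a^{k-2}$, and so
$$p^l\le a^{k-2}+\tfrac12a^{k-2}+\tfrac92b^k=\tfrac32p^k.\tag{3.6}$$

We claim that $0\le\nu^{k+1}\le\frac3{2\Gamma}\max_{0\le l\le k}p^l$ for $0\le k\le n$. Assume this for the earlier indices. Then (3.6), or $\nu^{k-1}=0$ when $k\le1$, gives
$$\tfrac13\Gamma\nu^{k-1}\le\tfrac34p^k.\tag{3.7}$$
So (3.4) yields
$$0\le\big(m+\tfrac{11}6\Gamma\big)\nu^{k+1}\le\big(m+\tfrac76\Gamma\big)\nu^k+p^k.$$
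This proves the claim, and also shows that $\nu^{k+1}\le\nu^k+p^k/m$.

We have $p^l\le(4+12/W)\phi\le6\phi$, and at most $5W$ indices $0\le l\le n$ have $t_j(s^l)>0$. The first two bounds in (3.5) follow. Finally, $p^n\ge a^{n-2}\ge(1-3/W)^2\phi\ge\phi/2$. By (3.4) and (3.7),
$$m(\nu^{n+1}-\beta_n\nu^n)\ge\tfrac14p^n-\tfrac{11}6\Gamma\nu^{n+1},$$
which gives the third bound. $\square$

### 3.2 Lower bounds for every extrapolation rule

We first show how to turn a large residual $\|x^{n+1}-y^n\|_M$ into a large subgradient.

**Lemma 5.** *Suppose that a problem has $\|M\|\le K/2$, and that $\|x^{n+1}-y^n\|_M^2\ge\gamma>0$ for all $0\le n<N$ and all $(\beta_n)$. Then there is a problem with the same $\Delta$ and a weight of norm at most $K$ whose iterates satisfy $\mathcal S_1^2\ge K\gamma/4$ for $1\le n\le N$ and all $(\beta_n)$. Its convex part is quadratic if $H$ is.*

*Proof.* Let $\kappa=\sqrt{K/2}$ and $\rho>0$. On $X\times X$, start from $(x^0,0)$ and take
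$$\tilde H(x,z)=H(x)+\frac{\|z\|^2}{2\rho},\qquad\tilde F(x,z)=F(x),\qquad\|(x,z)\|_{\tilde M}^2=\|M^{1/2}x+\kappa z\|^2.$$
Then $\|\tilde M\|\le K$, and every subgradient of the new energy has second component $\xi=z/\rho$. With $\pi^n=\xi^n-\xi^{n-1}$, the second component of the scheme is
$$\xi^{n+1}+\kappa M^{1/2}(x^{n+1}-y^n)+\rho\big[\Gamma\mathcal D\pi^{n+1}+\kappa^2(\pi^{n+1}-\beta_n\pi^n)\big]=0.\tag{3.8}$$
The first component is (1.2) with the extra term $\rho\kappa M^{1/2}(\pi^{n+1}-\beta_n\pi^n)$.

These equations also make sense at $\rho=0$. Eliminating $\xi^{n+1}$ leaves an inclusion $b\in Q_\rho x^{n+1}+\partial H(x^{n+1})$ with $Q_\rho\succeq\frac{11}6\Gamma I$. Both $Q_\rho$ and $b$ depend continuously on $\rho\ge0$, on $\beta_n$ and on the earlier iterates. By strong monotonicity, so does $x^{n+1}$.

Thus $(x^n,\xi^n)_{n\le N}$ is uniformly continuous in $(\rho,\beta_0,\dots,\beta_{N-1})\in[0,1]^{N+1}$. At $\rho=0$ the $x^n$ are the original iterates, and (3.8) gives $\|\xi^{n+1}\|^2\ge K\gamma/2$. Any sufficiently small $\rho>0$ therefore works. $\square$

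**Theorem 3.** *Let $\Gamma\ge21/2$, $K\ge1$ and $N\ge K+\Gamma$. In each of the cases I–III there is a problem of the stated class, with $\|M\|\le KL$ and $\Delta>0$, such that the corresponding measure satisfies*
$$\min_{1\le n\le N}\mathcal S_i(x^n)^2\ge c\,\Lambda\,\frac{L\Delta}N\qquad\text{for every sequence }(\beta_n)\subset[0,1].$$
*In case III one can take $H=0$. For $\beta_n\equiv0$, there is a problem with $H=0$ on which both measures satisfy this bound with $\Lambda=\Gamma+K$.*

*Proof.* If $H=0$, then $\|f(x)\|\le\|f(P(x))\|+\|x-P(x)\|=3\|x-P(x)\|$. So in that case
$$\mathcal S_2\ge\tfrac23\mathcal S_1.\tag{3.9}$$
It suffices to find an example for each of the two terms of $\Lambda$.

**The term $\Gamma$, and the case $\beta_n\equiv0$.** Take $X=\mathbb R$, $H=0$, $x^0=0$, $M=m\in\{0,K\}$ and $S=3N/(m+\Gamma)$. Let $F\in C^1$ satisfy $F'=-1$ on $(-\infty,S]$, $F''=\frac12$ on $[S,S+2]$, and $F=0$ afterwards. Then $\Delta=S+1\le4N/(m+\Gamma)$.

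If $m\beta_n\equiv0$, induction in (3.4) with $p^l=1$ gives $|v^n|\le3/(m+\Gamma)$ and $x^n\le S$ for $n\le N$. Hence $\mathcal S_1(x^n)^2=1\ge(m+\Gamma)\Delta/(4N)$. The choice $m=0$ gives the term $\Gamma$ for every $(\beta_n)$. The choice $m=K$ gives the last assertion.

In each case below we impose a lower bound on $K$. When it fails, $\Lambda\le C\Gamma$ and the example just given suffices.

**Case III, with $K\ge6\Gamma^2$.** Use (3.2) with $H=0$, $J=1$, $m=K$ and $W=(K\Gamma/6)^{1/3}$. Condition (3.1) holds. For $n\le N$ and $j=\lfloor s^n/W\rfloor$, Lemma 3 gives $|\partial_{u_{j,1}}F(x^n)|\ge\phi$. By (3.9) and (3.3),
$$\mathcal S_2(x^n)^2\ge cW^2\ge cK^{2/3}\Gamma^{-1/3}\Delta/N.$$

**Case II, with $K>1920\Gamma^2$.** Use (3.2) with $H=0$, $J=1$, $W=\Gamma$ and $m=960\Gamma^2$. By (3.5) we have $\nu^{n+1}\le\phi/(32\Gamma)$, and then $m(\nu^{n+1}-\beta_n\nu^n)\ge\phi/16$. Thus
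$$\|x^{n+1}-y^n\|_M^2\ge\frac{\phi^2}{256m}=c.$$
Lemma 5 and (3.3) give a problem with quadratic convex part on which $\mathcal S_1^2\ge cK\ge cK\Gamma^{-1}\Delta/N$.

**Case I, with $K\ge2\Gamma^{3/2}$.** Use (3.2) with walls and
$$W=\Gamma,\qquad m=\Gamma^{3/2},\qquad J=\lceil6000\Gamma\rceil,\qquad\omega=\frac\phi{64\Gamma}.$$
Fix $0\le n<N$ and take $j$ and $\bar u$ as in Lemma 4. Since $\bar u$ is nondecreasing, a coordinate $u_{j,i}$ with $i\omega\ge\bar u^n$ coincides with $\bar u$ up to time $n$. Its next value is $\min\{\bar u^{n+1},i\omega\}$. Because $\bar u^{n+1}\le2880\Gamma\omega$, all coordinates with $i\ge J/2$ follow $\bar u$ up to time $n+1$. There are now two possibilities.

If $\nu^{n+1}\le2\omega$, the block is too slow to balance the force. By (3.5), $m(\nu^{n+1}-\beta_n\nu^n)\ge\phi/16$. The coordinates with $i\ge J/2$ then give
$$\|x^{n+1}-y^n\|_M^2\ge\frac{J\phi^2}{512m}\ge c\sqrt\Gamma.$$

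If $\nu^{n+1}>2\omega$, some coordinate hits its wall during this step. Take $i=\lfloor\bar u^n/\omega\rfloor+1<J$. The coordinates $u_{j,i}$ and $u_{j,J}$ have the same extrapolated value, but they differ by more than $\omega$ at time $n+1$. Hence
$$\|x^{n+1}-y^n\|_M^2\ge\frac{m\omega^2}2\ge\frac{cm}J\ge c\sqrt\Gamma.$$

In both situations the residual is large. Lemma 5 and (3.3) give $\mathcal S_1^2\ge cK\sqrt\Gamma\ge cK\Gamma^{-1/2}\Delta/N$. $\square$

**Remark 1.** The examples are semialgebraic, and they can be made level-bounded, as [1] assumes. Before applying Lemma 5, choose a ball containing $x^0,\dots,x^N$ for all $(\beta_n)$, and add one eighth of the squared distance from this ball to $F$. The gradient remains $1$-Lipschitz, the iterates are unchanged, and $\Delta$ does not increase.

### 3.3 Classical preconditioners

A smaller weight $M$ gives a more accurate sweep. With extrapolation, it need not give a faster algorithm.

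**Corollary 1.** *Let $K\ge6\Gamma^2$ and $N\ge K+\Gamma$.*

(i) *Suppose that $0\preceq A\preceq KLI$ and that $H-\frac12\|\cdot\|_A^2$ is convex. With the Richardson weight $M_R=KLI-A$ and $\beta_n\equiv1-K^{-1/2}$,*
$$\min_{1\le n\le N}\mathcal S_2(x^n)^2\le C\sqrt K\,L\Delta/N.$$

(ii) *There is such a problem, with $H=\frac12\|\cdot\|_A^2$ and $A$ a graph Laplacian, on which the damped Jacobi weight $M_J=2\operatorname{diag}(A)-A$ satisfies $0\preceq M_J\preceq M_R$ and gives*
$$\min_{1\le n\le N}\mathcal S_2(x^n)^2\ge cK^{2/3}\Gamma^{-1/3}L\Delta/N\qquad\text{for every }(\beta_n)\subset[0,1].$$

*Proof.* (i) Since $A+M_R=KI$, (2.3) gives $|v|^2\le2\Delta/(\eta K)$. Then (2.8) and (2.5) yield $|d|^2\le C(\Gamma+K\eta+1/\eta)\Delta$. Take $\eta=K^{-1/2}$.

(ii) In the example of case III, make the clock an isolated vertex. Replace each $u_{j,1}$ by two vertices joined by an edge of weight $K/2$, and let $F$ depend on the sum of their values divided by $\sqrt2$. The differences within these pairs remain zero. On the sums we have $A=0$ and $M_J=KI$, while on the clock $A=M_J=0$. So the iterates and the values of $\mathcal S_2$ are those of case III. $\square$

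Part (i) covers the weight used in the least squares experiments of [1].

**Remark 2.** The lower bound in case II is also realized by one symmetric Gauss–Seidel sweep. In that case $M$ is diagonal and $\|M\|<K/2$. In Lemma 5, add a variable $h\in X$, starting at $0$, and add $\frac12\|h/\rho+M^{1/2}x+\kappa z\|^2$ to $\tilde H$. Order the unknowns as $(h,z,x)$.

The sweep has weight $BD^{-1}B^\top$, where $D$ and $B$ are the diagonal and strictly lower triangular parts of $T$. This weight vanishes on $h$ and tends to $\tilde M$ on the other variables as $\rho\to0$. After multiplying the $h$-equation by $\rho$, each step is a linear system in $(h/\rho,z/\rho,x)$ with coefficients continuous at $\rho=0$. At $\rho=0$ the added square vanishes and the other equations are those of Lemma 5. The same continuity argument therefore applies.

## 4 Conclusion

Theorems 1–3 determine the worst-case complexity of 3BapDCA$_{\rm e}$ for every time step allowed in [1] and for all $N\ge K+\Gamma$. Constant extrapolation is optimal in order, even against rules that know the whole problem in advance. For $\|M\|\ge L$, the best time step for finding a small subgradient has order $(L\|M\|)^{-1/2}$ when $H$ is quadratic, and $(L\|M\|^2)^{-1/3}$ for general convex $H$.

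The lower bounds concern the iterates themselves, in a dimension that grows with $N$, and we have not optimized the constants. They do not cover post-processing of the iterates or extrapolation parameters larger than one.
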